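\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithms}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{statementD}{Statement D}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LB}{\mathrm{LB}}

\title{A short convergence proof for data debiasing\\ with bounded exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that sees outcomes only for the applicants it accepts can use exploration to correct a biased training set. Yang, Liu, and Naghizadeh proposed an algorithm that explores only down to an adaptive lower bound. Their main theorem states that, for unimodal distributions, its estimates move toward the truth in expectation and converge almost surely. In this paper, we give a short proof of a corrected form of this theorem, using one averaging identity and Hoeffding's inequality. A correction is unavoidable: for the sample-quantile updates of that work the printed statement is false, and we show by example that none of our amendments can be dropped. We also prove the printed statement, with no added hypothesis, when the same samples are fed to a Robbins--Monro update.
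\end{abstract}

\section{Introduction}\label{sec:intro}

Lenders and employers often learn their decision rules from \emph{censored feedback}: they find out whether an applicant was qualified only after accepting that applicant. Errors in the initial data can then persist, and accepting applicants at random to remove them is expensive. The \texttt{active debiasing} algorithm of \citet{yln25} restricts such exploration to scores above a lower bound. It tracks one percentile of each score distribution, and re-estimates it in every round from the data in a window that depends on the current estimate.

The main guarantee for this algorithm \citep[Theorem~2]{yln25} has two parts: (a) each update moves in the right direction, and (b) the estimates converge almost surely to the true percentiles. Its proof derives the density of a truncated sample median, appeals to asymptotic normality, and applies martingale convergence separately to the subsequences of over- and underestimates. We replace these steps with one observation. In percentile terms, the update is an average of the two ends of the window, and so, apart from sampling noise, it \emph{cannot overshoot the truth}.

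The statement itself needs care. The description of the algorithm specifies which data are used but leaves the update formula open, while the pseudo-code and the proof use sample quantiles. \emph{For those updates we do not prove the theorem as printed, because it is false.} Our results are as follows.

1. \emph{A short proof for the original updates.} We prove a corrected form of both parts, for both labels (Theorem~\ref{thm:quantile}). It covers the Gaussian and Beta families used in the original experiments. The proof needs no order-statistic density, central limit theorem, or martingale.

2. \emph{Why the corrections are needed.} We strengthen unimodality, measure the expected move in percentiles, let the batches grow, and keep the window from collapsing. Without any one of these changes the conclusion can fail (Proposition~\ref{prop:false}).

3. \emph{The printed statement in full.} With the same admission rule and the same retained data, but a Robbins--Monro update formula, both parts hold exactly as printed for all unimodal distributions (Theorem~\ref{thm:count}).

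After an example, we discuss earlier work in Section~\ref{sec:related}. Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm, Section~\ref{sec:analysis} presents the results, and Section~\ref{sec:conclusion} lists their limitations. The appendices contain complete proofs.

\subsection{Illustrative example: one update of a credit score estimate}

Suppose the scores of defaulting borrowers are $N(7,1)$, while a bank believes they are $N(6,1)$ and lends above $7.5$. The bank explores the window $[4.5,7.5]$, and takes the median score of the defaulters it sees there as its new estimate. It believes that the ends of this window lie at percentiles $6.7$ and $93.3$, which average to $50$. Because it underestimates the scores, both ends really lie at lower percentiles, $0.6$ and $69.1$. The median of a large batch lands at their average, about $34.9$. This improves on the old estimate, which sits at percentile $15.9$, and it could not have exceeded $50$.

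\section{Related work}\label{sec:related}

The closest works are \citet{yln25} and its conference version \citep[Theorem~3]{yln22}. They follow the same argument, which is the only earlier one we know for this theorem. The model, the algorithm, the comparison of the masses on the two sides of the estimate, and the representation of the sample median as a transformed Beta variable all come from these papers. We add the absence of overshoot and the convergence argument built on it.

Other papers analyze exploration under censored feedback with different goals. \citet{ypn24} bound the errors of empirical distribution functions and of classifiers under pure and bounded exploration. \citet{kmc24} prove convergence of a different data collection scheme, which limits the false discovery rate. In contrast, we study the original percentile recursion. That recursion also resembles median shift, whose convergence \citet{rb20} prove on a fixed dataset; here each round draws fresh data.

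Our tools are classical. That a monotone likelihood ratio orders the conditional distributions on intervals is standard (see \citealp{dm23}, for a review of this order); we include the short argument. Our log-odds estimate is the simplest case of the fact that positive linear maps do not expand Hilbert's projective metric \citep{birkhoff}. Theorem~\ref{thm:count} uses the quantile recursion of \citet{rm51} and the supermartingale argument of \citet{rs71}. Stochastic approximation from censored observations is well known in inventory management \citep{bs00,hr09}. Our only contribution in that theorem is to notice that bounded exploration supplies the observation the recursion needs.

\section{Model and Preliminaries}\label{sec:model}

Agents arrive independently from a fixed population during rounds $t=1,2,\dots$. Each has a score $x\in\mathbb R$ and a label $y\in\{0,1\}$, and the label is revealed only on admission. Label $y$ has probability $\alpha^y>0$, score density $f^y$, and CDF $F^y$. The algorithm treats demographic groups separately, so we consider one group.

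\textbf{Estimates.} Fix levels $\tau^y\in(0,1)$ and let $F^y(\omega^y)=\tau^y$. As in \citet{yln25}, this percentile is the only unknown.

\begin{assumption}\label{as:single}
The firm's estimate $\hat F^y_t$, with density $\hat f^y_t$, belongs to a one-parameter family containing $F^y$. It is indexed by the point $\hat\omega^y_t$ at which $\hat F^y_t(\hat\omega^y_t)=\tau^y$.
\end{assumption}

The initial estimates are given. We write $\E_t$ for expectation given the history before round $t$.

\textbf{Thresholds.} The firm picks $\theta_t$ to minimize the estimated loss
\begin{equation}\label{eq:loss}
\alpha^1\hat F^1_t(\theta)+\alpha^0\bigl(1-\hat F^0_t(\theta)\bigr),
\end{equation}
possibly summed over groups and subject to a fairness constraint. In particular, it knows $\alpha^y$. Our two theorems allow any real threshold determined by the history.

\section{The \texttt{Active Debiasing} Algorithm and Its Update Rules}\label{sec:alg}

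\begin{definition}[\citealp{yln25}]\label{def:LB}
The exploration lower bound is $\LB_t=(\hat F^0_t)^{-1}\bigl(2\tau^0-\hat F^0_t(\theta_t)\bigr)$.
\end{definition}

Here $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The definition presumes a nonnegative argument, which is automatic if $\tau^0\ge1/2$. We describe the original sampling scheme using one coin per agent.

\begin{algorithms}[\texttt{Active debiasing}]\label{alg}
Round $t$ has two stages.

\textbf{Stage I: Collect data.} Mark each arriving agent independently with probability $\epsilon_t$. Admit everyone with $x\ge\theta_t$, and every marked agent with $x\ge\LB_t$. Call the marked agents with $x\ge\LB_t$ \emph{retained}.

\textbf{Stage II: Update.} Compute $\hat\omega^y_{t+1}$ from the retained agents with label $y$.
\end{algorithms}

Once a label is fixed, we drop the superscript $y$ and write $w_t=\hat\omega^y_t$. The family is $\{F_w\}$, with densities $f_w$, so that $\hat F_t=F_{w_t}$ and $F=F_\omega$.

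\textbf{Quantile rules.} For a window $[\LB_t,U_t]$, let
\begin{equation}\label{eq:p}
p_t=\frac{\tau-\hat F_t(\LB_t)}{\hat F_t(U_t)-\hat F_t(\LB_t)}
\end{equation}
be the share of its estimated mass that lies left of $w_t$. The firm collects $n_t$ retained label-$y$ scores in the window, and sets $w_{t+1}$ to the $\lceil n_tp_t\rceil$-th smallest. We allow any deterministic batch sizes $n_t$. If $\LB_t\ge w_t$, the rule degenerates and we leave the estimate unchanged. \citet{yln25} use two windows:
\begin{itemize}
\item the \emph{median rule} of their text and proof has $y=0$ and $U_t=\theta_t$, so that $p_t=1/2$;
\item the \emph{tail rule} of their pseudo-code has either label and $U_t=\infty$.
\end{itemize}
(They also mention the plain median of the retained label 1 scores. It ignores the mass below $\LB_t$, so we follow the pseudo-code.) We write $q_t$ for the $p_t$-quantile of the true distribution restricted to the window. This is the limit of the update as the batch grows, and
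\begin{equation}\label{eq:q}
F(q_t)=(1-p_t)F(\LB_t)+p_tF(U_t).
\end{equation}

\textbf{Count rule.} The following way to carry out Stage II does not appear in \citet{yln25}. Fix any $m_t\ge1$ before the round. Let $Z_t$ be the fraction of the round's first $m_t$ marked agents who are retained, have label $y$, and score above $w_t$. Set
\begin{equation}\label{eq:count}
w_{t+1}=w_t+\frac{Z_t-\alpha(1-\tau)}{t}.
\end{equation}
If this value is outside the parameter range, take for $\hat F_{t+1}$ a translate of $\hat F_t$ with that percentile.

\section{Theoretical Analysis}\label{sec:analysis}

In our notation, the theorem under study says the following.

\begin{statementD}[\citealp{yln25}, Theorem 2]
Suppose that the true and estimated densities are unimodal, and that $\epsilon_t>0$ and $\hat\omega^0_t\le\theta_t\le\hat\omega^1_t$ in every round. Then, for each label:
\textbf{(a)} $\E_t[w_{t+1}]\ge w_t$ if $w_t<\omega$, and $\E_t[w_{t+1}]\le w_t$ if $w_t>\omega$;
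\textbf{(b)} $w_t\to\omega$ almost surely.
\end{statementD}

We first treat the quantile rules (Proposition~\ref{prop:false} and Theorem~\ref{thm:quantile}), and then the count rule (Theorem~\ref{thm:count}). The three proofs are independent of one another.

\subsection{Debiasing with the quantile rules}

The next proposition shows what any correct version of Statement D has to exclude.

\begin{proposition}\label{prop:false}
Use the median rule with odd batch sizes. Each of the following occurs in an instance satisfying all hypotheses of Statement D.
\begin{enumerate}
\item \emph{Shape.} In a unimodal location family, (a) fails for every batch size, and (b) fails whenever $n_t/\log t\to\infty$.
\item \emph{Scale.} In a Beta family, for every batch size, (a) fails at some initial estimate.
\item \emph{Batch size.} In the same family, $\Pr(w_t\to\omega)=0$ if $n_t=O(\log t)$.
\item \emph{Collapsing window.} In a Gaussian family, $\Pr(w_t\to\omega)=0$ for all batch sizes.
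\end{enumerate}
The first three examples also apply to the tail rule.
\end{proposition}

The examples are given in Appendix~\ref{app:false}. In view of the first, we replace unimodality as follows.

\begin{assumption}\label{as:shape}
The parameter ranges over an open interval $W$. Each $f_w$ is positive on $W$ and zero elsewhere, and $F_w(x)$ is jointly continuous on $W\times[-\infty,\infty]$. In addition, one of the following holds:
\begin{itemize}
\item[(i)] $f_{w'}/f_w$ is strictly increasing on $W$ whenever $w<w'$;
\item[(ii)] $f_w(x)=g(x-w)$ with $g$ even and strictly decreasing on $[0,\infty)$, $\tau=1/2$, and the median rule is used.
\end{itemize}
\end{assumption}

Case (i) includes Gaussians with unknown mean and Beta distributions with one unknown shape parameter, for any $\tau$. Their likelihood ratios are proportional to $e^{sx}$, $x^s$, or $(1-x)^{-s}$ with $s>0$. Case (ii) includes heavy-tailed laws such as the Cauchy.

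\begin{theorem}\label{thm:quantile}
Fix a label and a quantile rule. Suppose that Assumption~\ref{as:shape} holds and $\epsilon_t>0$ for all $t$.

\textbf{(a)} In any round with $\LB_t<w_t$,
\[
w_t<q_t\le\omega\quad\text{if }w_t<\omega,\qquad\qquad \omega\le q_t<w_t\quad\text{if }w_t>\omega.
\]
The expected percentile $\E_t[F(w_{t+1})]$ is within $1/n_t$ of $F(q_t)$, and equals it for the median rule with odd $n_t$.

\textbf{(b)} Let $\rho_t=\sqrt{(\log t)/n_t}$, and consider the event that the window does not collapse:
\begin{equation}\label{eq:margin}
\inf_t\,\bigl[\tau-\hat F_t(\LB_t)\bigr]>0.
\end{equation}
If $\sum_t\rho_t<\infty$, then $w_t\to\omega$ almost surely on this event. If only $\rho_t\to0$, the same is true unless $w_t$ eventually stays outside each compact subset of $W$.
\end{theorem}

\begin{proof}[Proof Sketch]
By \eqref{eq:p}, the estimated percentiles of the window's ends have weighted average $\tau$. By \eqref{eq:q}, their true percentiles have weighted average $F(q_t)$, with the same weights. For an underestimate the true percentiles are smaller, so $q_t\le\omega$. Thus each round reduces the error by the full length of the step from $w_t$ to $q_t$, up to noise of size $O(\rho_t)$. The step length is bounded below on compact sets that exclude $\omega$, which forces convergence. Appendix~\ref{app:quantile} gives the complete proof.
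\end{proof}

Condition \eqref{eq:margin} is the original ordering hypothesis with a margin. By Definition~\ref{def:LB}, it holds for both labels if $\hat F^0_t(\theta_t)\ge\tau^0+c$ and $\hat F^1_t(\theta_t)\le\tau^1-c$ for some $c>0$ and all $t$.

The other amendments make explicit what the original argument relies on. That argument lets the batch size tend to infinity. It compares the masses on the two sides of $w_t$, which locates $q_t$ rather than $\E_t[w_{t+1}]$. It also takes the two inequalities \eqref{eq:two} below, in weak form, to follow from unimodality. We use cases (i) and (ii) only to derive these inequalities, so Theorem~\ref{thm:quantile} extends to any family with the stated regularity that satisfies them.

\subsection{Debiasing all unimodal distributions with the count rule}

The obstacles in Proposition~\ref{prop:false} concern the update formula. The data gathered by bounded exploration are enough for the original claim.

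\begin{theorem}\label{thm:count}
Statement D holds as printed for Algorithm~\ref{alg} with the count rule \eqref{eq:count}.
\end{theorem}

\begin{proof}[Proof Sketch]
Both estimates lie at or above $\LB_t$, so censoring hides no marked agent that $Z_t$ should count. Hence $\E_t[Z_t]=\alpha(1-F(w_t))$, and \eqref{eq:count} is an ordinary Robbins--Monro recursion. Appendix~\ref{app:count} gives the complete proof.
\end{proof}

Theorem~\ref{thm:count} needs no margin, no likelihood ratio condition, and no lower bound on $\epsilon_t$. One marked agent per round is enough.

\section{Conclusion, Limitations, and Future Work}\label{sec:conclusion}

We derived the convergence of \texttt{active debiasing} from the fact that its quantile update does not overshoot. We also showed where the original statement needs correction, and that a different update formula satisfies it in full.

\textbf{On the scope of the two theorems.} Theorem~\ref{thm:quantile} keeps the original updates and amends the statement. Theorem~\ref{thm:count} keeps the statement and changes the update formula. By Proposition~\ref{prop:false}, one cannot keep both.

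\textbf{On batch sizes.} For the quantile rules, logarithmic batches are too small and $n_t=t^3$ suffices. Under $n_t/\log t\to\infty$ alone, we have not excluded escape to the boundary of $W$.

\textbf{On known label frequencies.} The count rule uses $\alpha^y$, as does the objective \eqref{eq:loss}. Learning $\alpha^y$ together with the percentiles is a natural next problem.

\appendix
\section*{Appendix}

Two elementary facts about sample quantiles are used below. Given the history, the batch scores are independent draws from $F$ restricted to the window, so their images under $F$ are uniform on $[F(\LB_t),F(U_t)]$. Therefore
\begin{equation}\label{eq:B}
F(w_{t+1})=(1-B_t)F(\LB_t)+B_tF(U_t),
\end{equation}
where $B_t$ is the $\lceil n_tp_t\rceil$-th smallest of $n_t$ independent uniform variables on $[0,1]$. Its mean is $\lceil n_tp_t\rceil/(n_t+1)$.

Next, a binomial count with $n$ trials deviates from its mean by $n\rho$ or more in a given direction with probability at most $e^{-2n\rho^2}$ \citep{hoeffding}. Counting the uniform variables below $p_t\pm\rho$ gives, conditionally on the history,
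\begin{equation}\label{eq:hoeffding}
\Pr(B_t>p_t+\rho)\le e^{-2n_t\rho^2},\qquad \Pr(B_t<p_t-\rho)\le e^{-2n_t\rho^2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:quantile}}\label{app:quantile}

\textbf{Part (a).} Take any triple $(w,L,U)$ with $w\in W$ and $-\infty\le L<w<U\le\infty$ that fits the rule: $F_w(L)+F_w(U)=2\tau$ for the median rule, or $U=\infty$ for the tail rule. Define $p$ and $q$ by \eqref{eq:p} and \eqref{eq:q}. We claim that if $w<\omega$, then
\begin{equation}\label{eq:two}
\frac{F(w)-F(L)}{F(U)-F(L)}<p\qquad\text{and}\qquad F\le F_w.
\end{equation}
In case (i), $r=f/f_w$ is strictly increasing. So for $x\in W\cap(L,U)$,
\[
F(x)-F(L)<r(x)\,[F_w(x)-F_w(L)],\qquad F(U)-F(x)>r(x)\,[F_w(U)-F_w(x)].
\]
Dividing shows that, within $(L,U)$, the odds of lying left of $x$ are smaller under $F$ than under $F_w$. Taking $x=w$ gives the first claim, and replacing $(L,U)$ by $\mathbb R$ gives the second. In case (ii), the window is symmetric about $w$, $p=1/2$, and $f(w+x)>f(w-x)$ for $x>0$, which gives the first claim. The second holds because $F$ is a right shift of $F_w$.

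Now \eqref{eq:two} and \eqref{eq:p} give
\[
F(w)<\underbrace{(1-p)F(L)+pF(U)}_{=F(q)}\le(1-p)F_w(L)+pF_w(U)=\tau=F(\omega),
\]
that is, $w<q\le\omega$. If $w>\omega$, all the inequalities reverse. If $w=\omega$, then $q=\omega$. The statements about $\E_t[F(w_{t+1})]$ follow by taking the mean of $B_t$ in \eqref{eq:B} and comparing with \eqref{eq:q}.

\medskip\noindent
\textbf{Part (b).} By \eqref{eq:hoeffding}, $|B_t-p_t|>\rho_t$ has probability at most $2/t^2$. By the Borel--Cantelli lemma, almost surely $|B_t-p_t|\le\rho_t$ in all sufficiently late updates. Fix such an outcome that also satisfies \eqref{eq:margin}. The rest of the argument is deterministic.

Since $\hat F_t(U_t)-\tau$ equals either $\tau-\hat F_t(\LB_t)$ or $1-\tau$, there is $c>0$ such that the triple of every round satisfies
\begin{equation}\label{eq:c}
F_w(L)\le\tau-c,\qquad F_w(U)\ge\tau+c.
\end{equation}
In particular $c\le p_t\le1-c$. We measure the error and the step in log-odds:
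\[
\ell=\log\frac{F}{1-F},\qquad e_t=|\ell(w_t)-\ell(\omega)|,\qquad d_t=|\ell(q_t)-\ell(w_t)|.
\]
The map $\ell$ is an increasing homeomorphism from $W$ onto $\mathbb R$.

For large $t$, the ratios $B_t/p_t$ and $(1-B_t)/(1-p_t)$ lie within $\rho_t/c\le1/2$ of $1$. By \eqref{eq:B} and \eqref{eq:q}, so do $F(w_{t+1})/F(q_t)$ and $(1-F(w_{t+1}))/(1-F(q_t))$. Hence $|\ell(w_{t+1})-\ell(q_t)|\le\log\frac{1+\rho_t/c}{1-\rho_t/c}\le3\rho_t/c$. As $q_t$ lies between $w_t$ and $\omega$, this gives
\begin{equation}\label{eq:descent}
e_{t+1}\le e_t-d_t+3\rho_t/c.
\end{equation}
If $\sum_t\rho_t<\infty$, then \eqref{eq:descent} shows that $e_t$ is bounded. So for both assertions it is enough to prove that $e_t\to0$ whenever $e_t\le M$ infinitely often, for some $M>0$.

Fix $0<\delta<M/2$. The triples that fit the rule and satisfy \eqref{eq:c} and $\delta\le|\ell(w)-\ell(\omega)|\le M$ form a compact subset of $W\times[-\infty,\infty]^2$. On this set $|\ell(q)-\ell(w)|$ is continuous, and it is positive by part (a). It is therefore at least some $\kappa\in(0,\delta]$. Once $3\rho_t/c\le\kappa/2$, inequality \eqref{eq:descent} yields
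\[
e_t\le M\quad\Longrightarrow\quad e_{t+1}\le\max\{e_t-\kappa/2,\ 2\delta\}.
\]
Starting from a late round with $e_t\le M$, the error thus reaches $[0,2\delta]$ and stays there. Since $\delta$ can be arbitrarily small, $w_t\to\omega$. \qed

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

\textbf{Part (a).} As $\epsilon_t>0$, the $m_t$ marked agents arrive in finite time, and they are independent draws from the population. The ordering hypothesis and Definition~\ref{def:LB} give $\LB_t\le\hat\omega^0_t\le\hat\omega^1_t$, so every marked agent scoring above $w_t$ is retained. Hence $\E_t[Z_t]=\alpha(1-F(w_t))$, and
\[
\E_t[w_{t+1}]-w_t=\frac{\alpha}{t}\bigl(\tau-F(w_t)\bigr).
\]
The set where a unimodal density is positive is an interval, so $\omega$ is the only solution of $F(w)=\tau$. The right side therefore has the strict sign of $\omega-w_t$.

\medskip\noindent
\textbf{Part (b).} Let $h(w)=2\alpha(w-\omega)(F(w)-\tau)$, which is positive for $w\ne\omega$. Since $|w_{t+1}-w_t|\le1/t$, expanding the square gives $\E_t[(w_{t+1}-\omega)^2]\le(w_t-\omega)^2-h(w_t)/t+1/t^2$. Thus
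\[
(w_t-\omega)^2+\sum_{s<t}\frac{h(w_s)}{s}+\sum_{s\ge t}\frac1{s^2}
\]
is a nonnegative supermartingale. By Doob's theorem, it converges almost surely to a finite limit. The middle sum is then nondecreasing and bounded, so it converges, and hence so does $|w_t-\omega|$. If the latter limit were $2\delta>0$, then eventually $h(w_t)\ge\min\{h(\omega-\delta),h(\omega+\delta)\}>0$, and the middle sum would diverge. So $w_t\to\omega$. \qed

\medskip
If the ordering hypothesis holds only on some event, convergence holds almost surely on that event. To see this, delete the condition ``retained'' from the definition of $Z_t$. The proof applies to the resulting recursion without the hypothesis, and the two recursions agree on the event.

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

All failures concern label 0; label 1 is updated by the tail rule.

In Examples 1--3, let $\tau^0=3/4$ and give label 1 a unimodal Beta family translated to $(500,501)$. The true and estimated label 0 distributions will all be supported below $500$. Then $\theta_t=500$ has zero loss in \eqref{eq:loss}, and the ordering hypothesis holds in every round. Also, $\LB_t$ is the median of $\hat F^0_t$, so \eqref{eq:margin} holds and the two quantile rules coincide. The $B_t$ are independent medians of uniform samples, each with mean $1/2$.

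\medskip\noindent
\textbf{Example 1: Shape.} Let $F(x)=\log x/\log256$ on $[1,256]$, and let the family consist of its translates. The density is decreasing on its support, hence unimodal. The median is $16$ and $\omega=64$, so $\LB_t=w_t-48$. Start at $w_1=112$. Every estimate is at most $256$, so every estimated support ends by $448$. Whenever $w_t\ge112$, equation \eqref{eq:B} gives
\[
w_{t+1}=(w_t-48)^{1-B_t}\,256^{B_t}\ge64\cdot4^{B_t}.
\]
By Jensen's inequality $\E[w_2]\ge128>w_1>\omega$, so (a) fails; note that $q_1=128$ as well. Moreover $64\cdot4^{0.41}>112$, so the estimates remain at least $112$ as long as $B_t\ge0.41$. By \eqref{eq:hoeffding}, this continues forever with probability at least $\prod_t(1-e^{-0.0162\,n_t})$. The product is positive if $n_t/\log t\to\infty$, so (b) fails.

\medskip\noindent
\textbf{Example 2: Scale.} Take the $\mathrm{Beta}(\beta,1)$ family, with CDFs $x^\beta$ on $(0,1)$ and true value $\beta=2$. Then \eqref{eq:B} reads
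\begin{equation}\label{eq:beta}
w_{t+1}=\sqrt{\LB_t^2+(1-\LB_t^2)B_t}.
\end{equation}
If $w_1=\omega=\sqrt{3/4}$, then $\LB_1^2=1/2$, and strict concavity gives $\E[w_2]<\sqrt{3/4}=w_1$. Both sides are continuous in $w_1$. So $\E[w_2]<w_1$ also holds for $w_1$ slightly below $\omega$, contrary to (a).

\medskip\noindent
\textbf{Example 3: Batch size.} In the same instance, suppose $n_t\le C\log(t+1)$. By \eqref{eq:beta}, $w_t\to\omega$ would force $B_t\to1/2$. The density of $B_t$ is proportional to $(4b(1-b))^{(n_t-1)/2}$. This function is at most $1$ on $[0,1]$, so the constant of proportionality is at least $1$. For a sufficiently small fixed $\eta>0$, therefore,
\[
\Pr\bigl(\tfrac12+\eta\le B_t\le\tfrac12+2\eta\bigr)\ge\eta(1-16\eta^2)^{n_t}\ge\frac{\eta}{t+1}.
\]
These events are independent, so almost surely infinitely many occur. Hence $\Pr(w_t\to\omega)=0$.

\medskip\noindent
\textbf{Example 4: Collapsing window.} Let $\tau^0=\tau^1=1/2$ and $\alpha^1=3/4$. Give label 0 the family $N(w,1)$, with $\omega^0=6/5$ and $w_1=0$. Give label 1 the monotone densities $\frac14+\frac34\beta(x-1)^{\beta-1}$ on $(1,2)$, for $\beta>0$. Whatever the estimates, the loss \eqref{eq:loss} decreases strictly on $(-\infty,1]$ to a value below $1/4$. It increases on $[1,2]$, because $\frac{3}{16}>\frac{1}{4\sqrt{2\pi}}$, and it is at least $3/4$ on $[2,\infty)$. So $\theta_t=1$ in every round. The median rule returns a score below $\theta_t$, and thus $\hat\omega^0_t<1=\theta_t<\hat\omega^1_t$ for all $t$. The hypotheses of Statement D hold, but $\hat\omega^0_t$ cannot converge to $6/5$. \qed

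\end{document}
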